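# A SHORT PROOF THAT STATIONARY MOMENT OPTIMAL POLICIES EXIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaquette proved that a discounted Markov decision process with finitely many states and actions has a stationary policy whose alternately signed moments of total return are lexicographically greatest. A short proof is given from the binomial theorem and the intersection property of nested compact sets. Once policies may depend on the past, the optimal ones form a nonempty closed set. This set is preserved by prefixing the first decision rule of one of its members, so it contains the policy that repeats that rule forever. The proof allows any pattern of signs. Optimality for small risk aversion and the construction of all stationary optimal policies are recovered as consequences.

**1. Introduction.** The subject of this paper is Theorem 1 of Jaquette [4], which asserts that a discounted Markov decision process with finitely many states and actions has a stationary moment optimal policy. We prove it for every initial state and against all history dependent policies. The proof has one lemma. It needs no transforms, analytic functions, policy improvement or optimality equations, and it does not assume the classical theorem on expected return.

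Section 2 sets up the model and compares the argument with earlier ones. Section 3 gives the proof. The later sections are not needed for it, and show that the other conclusions of [4] can be obtained afterwards. Section 4 treats exponential utility, and Section 5 constructs the stationary optimal policies.

**2. Preliminaries.** Let $S$ and $A$ be finite nonempty sets of states and actions. Action $a$ in state $i$ earns $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. The discount factor satisfies $0\le\beta<1$.

A *history* is a nonempty finite sequence of states. A *policy* $\pi$ assigns an action $\pi(x_0,\dots,x_t)$ to each history, and $\Pi$ is the set of all policies. Those considered in [4] have the special form $\pi(x_0,\dots,x_t)=f_t(x_t)$. For a *decision rule* $f\colon S\to A$, the stationary policy $f^\infty$ always chooses $f(x_t)$. We write $f\pi$ for the policy that uses $f$ once and then starts $\pi$ afresh, and $\pi^i$ for the continuation of $\pi$ after a first period in state $i$:

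$$(f\pi)(i)=f(i),\qquad (f\pi)(i,h)=\pi(h),\qquad \pi^i(h)=\pi(i,h)$$

for every history $h$. In particular $(f\pi)^i=\pi$.

The signed moments of a bounded random variable $Y$ are

$$N_n(Y)=(-1)^{n+1}E[Y^n],\qquad N(Y)=(N_0(Y),N_1(Y),\dots).$$

Let $R(\pi,i)=\sum_{t\ge0}\beta^t r(X_t,\pi(X_0,\dots,X_t))$ be the total return under $\pi$ when $X_0=i$, and abbreviate $N(R(\pi,i))$ to $N(\pi,i)$. Conditioning on $X_1$ gives

$$N(\pi,i)=\sum_j p_{ij}(a)\,N\bigl(r(i,a)+\beta R(\pi^i,j)\bigr),\qquad a=\pi(i). \tag{2.1}$$

Give $\Pi$ the product topology, so that $\pi_k\to\pi$ when, for each history $h$, eventually $\pi_k(h)=\pi(h)$. As a countable product of finite sets, $\Pi$ is compact. Each $N_n(\cdot,i)$ is continuous on it. Indeed, the law of the first $t$ rewards depends on the policy at only finitely many histories. Dropping the later rewards changes the $n$th moment by at most $nB^n\beta^t$, where $B=\max|r|/(1-\beta)$.

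For real sequences, $u\succeq v$ means that $u=v$ or that the first nonzero term of $u-v$ is positive. This is a total order, and its inequalities may be added and multiplied by nonnegative numbers. A policy $\pi$ is *optimal from* $i$ if $N(\pi,i)\succeq N(\sigma,i)$ for all $\sigma\in\Pi$. It is *moment optimal* if it is optimal from every state.

In [4], two policies are compared at the first $n$ for which the vectors $(N_n(\cdot,i))_{i\in S}$ differ. Below that $n$ the policies tie at every state. So a policy that is moment optimal in our sense has an $n$th vector at least as large in every component, and larger in some. It is therefore moment optimal in the sense of [4].

Jaquette reaches the theorem through Laplace transforms. He orders the transforms of stationary policies near zero by analyticity, combines stationary policies by an improvement lemma, and extends the comparison to nonstationary policies. Bäuerle, Pitera and Stettner ([1], Remark 4.2) report gaps in that argument. They give a full proof of its exponential utility form ([1], Theorem 4.1) in five steps: analyticity, selection of a best stationary policy, exclusion of one period deviations, extension to Markov policies, and extension to all policies by a Bellman equation. Their second step takes, in each state, the action of a stationary policy that is best from that state. We make the same selection from the whole of $\Pi$, and the other four steps become unnecessary.

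Another route is to solve an ordinary discounted problem for each moment in turn, on shrinking action sets. See Shakerinava, Ravanbakhsh and Oberman [6] for lexicographic problems with finitely many objectives. That route rests on the theory of expected return, and must also verify at each stage that the reduced problem accounts for every nonstationary policy still tied for the lead. Here the reduced problems are a consequence of the theorem (Section 5).

The plan of obtaining an optimal policy by compactness and then making it stationary is classical for expected return (Derman [3], Chapter 3). That an optimal policy, when one exists, can be taken stationary was shown by Blackwell [2] for expected discounted return and by Sobel [7] for ordinal models. Kadota, Kurano and Yasuda [5] use weak compactness of return distributions to derive an optimality equation for general utilities, and apply their theory to moment optimality. Our contribution is the observation that the classical plan handles the whole moment sequence directly. No result of these papers is used in the proofs below.

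**3. Repeating an optimal first decision is optimal.** We shall prove the following.

**THEOREM 1.** *If $S$ and $A$ are finite and $0\le\beta<1$, there is a decision rule $f$ such that $N(f^\infty,i)\succeq N(\pi,i)$ for all $\pi\in\Pi$ and $i\in S$.*

The lemma says that a better continuation makes a better policy.

**LEMMA 3.1.** *If $\pi(i)=\sigma(i)$ and $N(\pi^i,j)\succeq N(\sigma^i,j)$ for all $j$, then $N(\pi,i)\succeq N(\sigma,i)$.*

**PROOF.** By (2.1) it is enough to show that $N(Y)\succeq N(Z)$ implies $N(c+\beta Y)\succeq N(c+\beta Z)$ for every constant $c$. Expand the powers by the binomial theorem. If $\beta=0$ or $N(Y)=N(Z)$, the two new sequences are equal. Otherwise they first differ at the same index $n$ as $N(Y)$ and $N(Z)$, and the difference there is multiplied by $\beta^n>0$. ∎

**PROOF OF THEOREM 1.** Fix $i$. Maximize $N_1(\cdot,i)$ over $\Pi$, then maximize $N_2(\cdot,i)$ over the set of maximizers, and so on. The successive sets of maximizers are nested, nonempty and compact, so their intersection $K_i$ is nonempty and closed. By the definition of $\succeq$, it consists exactly of the policies optimal from $i$.

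Choose $\pi_i\in K_i$ for each $i$, and let $\sigma$ follow $\pi_i$ whenever the initial state is $i$. Then $\sigma$ lies in the closed set $K=\bigcap_i K_i$ of moment optimal policies. Put $f(i)=\sigma(i)$.

Let $\pi\in K$. From any state $i$, the policies $f\pi$ and $\sigma$ take the same first action. Their continuations are $\pi$ and $\sigma^i$, and $\pi$ is optimal from every state. Lemma 3.1 gives $N(f\pi,i)\succeq N(\sigma,i)$, so $f\pi\in K$.

Hence $\sigma,\ f\sigma,\ ff\sigma,\dots$ all lie in $K$. They converge to $f^\infty$, and $K$ is closed. Thus $f^\infty\in K$. ∎

The alternation of signs played no part. Theorem 1 therefore holds with any sequence of signs in place of $(-1)^{n+1}$, where [4] lists four such sequences. The proof is also unchanged if each state has its own finite nonempty action set.

Randomization gains nothing either. Conditionally on its random numbers, a randomized policy is a member $\pi$ of $\Pi$, so the random sequence $D=N(f^\infty,i)-N(\pi,i)$ satisfies $D\succeq0$. At the first $n$, if any, with $P(D_n\ne0)>0$, we have $D_n\ge0$ almost surely and so $E[D_n]>0$. Thus $E[D]\succeq0$.

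**4. The same policy is optimal for small risk aversion.** From now on the signs alternate and $f$ is the rule of Theorem 1. Since returns are bounded, the expected exponential utility has the everywhere convergent expansion

$$U(\pi,i;\lambda)=-E[e^{-\lambda R(\pi,i)}]=\sum_{n\ge0}N_n(\pi,i)\,\lambda^n/n!. \tag{4.1}$$

The next statement is the one through which [4] and [1] proceed. The induction in its proof is theirs.

**THEOREM 2.** *In the model of Section 2, a policy $\sigma$ is moment optimal if and only if there is $\lambda_0>0$ such that $U(\sigma,i;\lambda)\ge U(\pi,i;\lambda)$ for all $\pi\in\Pi$, $i\in S$ and $\lambda\in[0,\lambda_0]$.*

**PROOF.** Just to the right of zero, a convergent power series has the sign of its first nonzero coefficient. With (4.1), this proves sufficiency.

For necessity we may take $\sigma=f^\infty$, since all moment optimal policies have the same series (4.1). There are finitely many decision rules $g$ and states $i$. So the same observation gives one $\lambda_0>0$ such that

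$$U(\pi,i;\lambda)\le U(f^\infty,i;\lambda)\qquad(i\in S,\ 0\le\lambda\le\lambda_0) \tag{4.2}$$

for every $\pi$ of the form $gf^\infty$.

We show by induction on $t$ that (4.2) holds whenever $\pi$ uses $f$ from time $t$ on. For $t=0$ it is an equality. For $t\ge1$, each $\pi^i$ uses $f$ from time $t-1$ on. Put $g(i)=\pi(i)$. Since $\beta\lambda\in[0,\lambda_0]$,

$$U(\pi,i;\lambda)=e^{-\lambda r(i,g(i))}\sum_j p_{ij}(g(i))\,U(\pi^i,j;\beta\lambda)\le U(gf^\infty,i;\lambda)\le U(f^\infty,i;\lambda).$$

Finally, switching an arbitrary policy to $f$ at time $t$ changes its return by at most $2B\beta^t$. Letting $t\to\infty$ proves (4.2) for all $\pi$. ∎

**5. Finitely many stages determine the stationary optimal policies.** Put $v_n(i)=N_n(f^\infty,i)$, so that $v_0=-1$. Following [4], call a policy *$(m)$ moment optimal* if it is optimal when the moment sequences are cut off after index $m$. By Theorem 1, this means that its signed moments up to that index are $v_0,\dots,v_m$.

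By (2.1), taking action $a$ in state $i$ and then following $f^\infty$ yields the signed moments

$$Q_n(i,a)=\sum_{k=0}^n\binom nk(-r(i,a))^{n-k}\beta^k\sum_jp_{ij}(a)\,v_k(j). \tag{5.1}$$

Define $A_i^0=A$ and $A_i^n=\{a\in A_i^{n-1}:Q_n(i,a)=v_n(i)\}$.

**THEOREM 3.** *In the model of Section 2:*

(a) *For $n\ge1$, given $v_0,\dots,v_{n-1}$, the vector $v_n$ is the unique solution of*

$$v_n(i)=\max_{a\in A_i^{n-1}}Q_n(i,a)\qquad(i\in S). \tag{5.2}$$

(b) *A stationary policy $g^\infty$ is $(m)$ moment optimal if and only if $g(i)\in A_i^m$ for all $i$.*

(c) *For some finite $n^*$, every stationary $(n^*)$ moment optimal policy is moment optimal.*

**PROOF.** (a) We have $Q_k(i,f(i))=v_k(i)$ for all $k$, so $f(i)$ lies in every $A_i^k$. An action $a\in A_i^{n-1}$ has $Q_k(i,a)=v_k(i)$ for $k<n$, so Theorem 1 gives $Q_n(i,a)\le v_n(i)$. This proves (5.2). As a function of $v_n$, its right side is a contraction of modulus $\beta^n$ in the maximum norm, which gives uniqueness.

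(b) Suppose $g^\infty$ has signed moments $v_0,\dots,v_{n-1}$, and put $d(i)=N_n(g^\infty,i)-v_n(i)$. By (2.1) and (5.1),

$$d(i)-\beta^n\sum_jp_{ij}(g(i))\,d(j)=Q_n(i,g(i))-v_n(i).$$

Since $\beta^n<1$, we have $d=0$ exactly when the right side vanishes for every $i$. Induction on $n$ gives (b).

(c) The finitely many sequences $A_i^0\supseteq A_i^1\supseteq\cdots$ of finite sets are all constant from some index $n^*$ on. Apply (b). ∎

Equation (5.2) is the optimality equation of an ordinary problem with discount factor $\beta^n$. Fixing one action in each state turns it into a nonsingular linear system, and $v_n$ solves one of these finitely many systems. Each stage is therefore a finite computation that does not require knowing $f$. As in [4], the argument supplies no general bound on $n^*$.

**6. Acknowledgments.** The criterion and the substance of the three theorems are due to Jaquette [4]. The origins of the ideas in the proof are recorded in Section 2, where the accounts of [5] and [7] rest on their published summaries.

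## REFERENCES

[1] BÄUERLE, N., PITERA, M. and STETTNER, Ł. (2026). Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.

[2] BLACKWELL, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226–235.

[3] DERMAN, C. (1970). *Finite State Markovian Decision Processes.* Academic Press, New York.

[4] JAQUETTE, S. C. (1973). Markov decision processes with a new optimality criterion: Discrete time. *Ann. Statist.* **1** 496–505.

[5] KADOTA, Y., KURANO, M. and YASUDA, M. (1995). Discounted Markov decision processes with general utility functions. *RIMS Kôkyûroku* **899**, Kyoto Univ.

[6] SHAKERINAVA, M., RAVANBAKHSH, S. and OBERMAN, A. (2025). Beyond scalar rewards: An axiomatic framework for lexicographic MDPs. arXiv:2505.12049.

[7] SOBEL, M. J. (1975). Ordinal dynamic programming. *Management Sci.* **21** 967–975.
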